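# Error regions in quantum state tomography: the trade-off between copies and computation at states of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tomographic estimate needs an error region that contains the true state with guaranteed probability. Such regions can be very small near the boundary of state space, but efficient constructions with this gain are known only for special measurements. Suess, Rudnicki, Maciel and Gross proved that exact versions of the problem are NP-hard. They left open how well it can be approximated and how optimality trades off against running time. Here, we address both questions for arbitrary measurements, at states of low rank. In time $d^{O(k)}$, we construct a region that is valid for all $d$-dimensional states and whose squared radius, in units of the statistical noise, is $O(r^2d^2/k)$ at every state of rank $r$. This interpolates between the standard value $d^2$ and the statistical limit $rd$. In the Gaussian model, for fixed $r$ and $\varepsilon$, we also obtain a convex region in polynomial time that is nearly optimal at *each* state of rank $r$: its expected volume there is within a factor $(1+\varepsilon)^{d^2}$ of that of any valid region, even one tailored to that state. Conversely, improving on our radius would solve a planted problem on quadratic equations, in a regime where we prove that all polynomials of degree $k$ fail.

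## 1 Introduction

Finitely many measurements never determine a quantum state. A reconstruction in quantum state tomography (QST) must therefore be reported together with the set of states that the data cannot rule out.

How small this set can be depends on where the true state lies. A $d$-dimensional density matrix has $d^2-1$ parameters, whereas a boundary state of rank $r$ has fewer than $2rd$. For suitably random measurements, compressed sensing yields regions that are valid for all states, yet need about $d/r$ times fewer copies if the state happens to have rank $r$ [2, 3]. These results require the measurement to be nearly isometric on matrices of low rank. Missing settings, uneven numbers of shots or noisy detectors can violate this condition by an arbitrary amount.

Suess, Rudnicki, Maciel and Gross [1] asked what can be done efficiently for a general measurement. They showed that it is NP-hard to decide whether positivity truncates a given confidence ellipsoid, and to compute optimal credible regions to high precision. Their theorems concern exact answers for worst-case data. They proposed to look for efficient approximations, and for hardness results that hold for typical data.

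In this work, we give results of both kinds, and they match.

1. **Copies can be traded for computation.** For every measurement, time $d^{O(k)}$ suffices for a valid region of squared radius $O(r^2d^2/k)$ at all states of rank $r$. This holds for Gaussian data (Theorem 1) and for actual counts (Theorem 2).
2. **Optimal volume can be approximated efficiently.** For fixed $r$ and Gaussian data, one convex region computable in polynomial time has essentially the smallest possible expected volume at all states of rank $r$ simultaneously (Theorem 3).
3. **The trade-off cannot be improved** without a faster algorithm for planted quadratic equations (Theorem 4). We prove that low-degree polynomials fail on that problem at the matching parameters (Theorem 5).

The positive results are unconditional. Turning the third item into a bound on all algorithms requires a hardness assumption, which is stated in Section 3.

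The subsections below fix the notions of size and review earlier work. Section 2 contains the constructions and Section 3 the lower bounds. Longer proofs are in the appendices.

### 1.1 Error regions

Let $\mathcal S^+$ be the set of density matrices on $\mathbb C^d$, of real dimension $D=d^2-1$. Let $\mathcal S_r\subset\mathcal S^+$ consist of the states of rank at most $r$. Except in Theorem 2, we use the Gaussian approximation, as in [1]. After whitening, the data are
$$y=A\varrho+g,\qquad g\sim\mathcal N(0,\mathbb 1_m),\tag{1}$$
where $A$ is a known real-linear map from the Hermitian matrices to $\mathbb R^m$. We assume nothing about $A$. In particular, it may have a kernel. By projecting onto its range, we may take $m\le d^2$. Using $N$ times as many copies replaces $A$ by $\sqrt N A$.

A region $\mathcal C=\mathcal C(y)\subset\mathcal S^+$, possibly randomized, has *coverage* $\alpha$ if
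$$\mathbb P_\varrho(\varrho\in\mathcal C)\ge\alpha\quad\text{for every }\varrho\in\mathcal S^+ .$$
Low rank is thus never needed for validity. We fix $\alpha\in[1/2,1)$ and write $c_\alpha$ for constants that depend only on $\alpha$.

### 1.2 Size and optimality

The first measure of size is the *radius*
$$\operatorname{rad}_\varrho(\mathcal C)=\sup_{\theta\in\mathcal C}|A(\theta-\varrho)|,$$
where $|\cdot|$ is the Euclidean norm and the empty set has radius zero. A bound $R$ confines $\mathcal C$ to $\{\theta\in\mathcal S^+:|A(\theta-\varrho)|\le R\}$. Dividing $R^2$ by $N$ shrinks this set exactly as $N$ times more copies would, so the gain carries over to every figure of merit.

The standard region studied in [1] is the truncated ellipsoid $\{\theta\in\mathcal S^+:|y-A\theta|\le\chi\}$ with $\chi=\sqrt m+O(1)$. It guarantees a squared radius of order $m\le d^2$. At rank $r$, order $rd$ is unavoidable already for isotropic $A$ and many copies [4, 5].

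The second measure is the expected Hilbert–Schmidt volume. The most demanding benchmark is
$$V^*(\varrho)=\inf\{\mathbb E_\varrho\operatorname{Vol}(\mathcal C):\ \mathcal C\text{ has coverage }\alpha\},$$
in which the region may be designed for $\varrho$ with unlimited computation. Pratt [6] observed that $\mathbb E_\varrho\operatorname{Vol}(\mathcal C)=\int\mathbb P_\varrho(\theta\in\mathcal C)\,\mathrm d\theta$, and that the Neyman–Pearson lemma minimizes the integrand. With $\Phi$ the standard normal distribution function, this gives
$$V^*(\varrho)=\int_{\mathcal S^+}\Phi\big(\Phi^{-1}(\alpha)-|A(\theta-\varrho)|\big)\,\mathrm d\theta .\tag{2}$$

### 1.3 State of the art

Confidence regions for general measurements are constructed in [7, 8, 9, 10]. Their guarantees are governed by the number of parameters or outcomes. Efficient methods with rank-dependent guarantees [2, 3, 11, 12] use special measurement ensembles.

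For arbitrary $A$, convex estimators obey so-called slow rates [13], which grow without bound in units of the noise as copies are added. Fitting a low-rank state directly avoids this, but maximum likelihood over pure states is NP-hard [14]. Related obstructions are known for ill-conditioned sparse regression [15, 16]. We know of no earlier polynomial-time method that guarantees squared error $\varepsilon d^2$ for arbitrary $A$ and small $\varepsilon$, even for a point estimate of a pure state.

Regions of minimax expected volume were studied in [17, 18], without bounds on the running time in high dimension. Blume-Kohout [7] discusses the region that attains $V^*$ at one chosen state. He advises against it because it is very large at other states. Theorem 3 shows that this drawback is avoidable.

Our algorithms use the sum-of-squares hierarchy [19, 20]. Counting the dimension of a space of tensor powers is an idea that appears in [21, 22, 23]. Choosing a radius from held-out data is standard [3, 24].

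The closest work is that of Hsieh and Kothari [25]. They show that $m$ *random* quadratic equations in $d$ unknowns can be refuted at degree $O(d^2/m)$, and they prove a matching low-degree lower bound. Theorem 5 is a variant of that bound for complex unknowns, higher rank and noisy right-hand sides. Our main new tool, Lemma 2, reaches the same trade-off for *arbitrary* quadratic forms.

## 2 Efficient Confidence Regions

### 2.1 A relaxation of the low-rank states

Every state in $\mathcal S_r$ has the form $\sigma(\psi)=\operatorname{tr}_2|\psi\rangle\langle\psi|$ for a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^r$. We regard $\psi$ as $2rd$ real variables. Throughout this section, $k$ is an integer with $1\le k\le rd$.

**Definition 1.** A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on real polynomials in $\psi$ of degree at most $8k$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0,\qquad \tilde{\mathbb E}[(|\psi|^2-1)p]=0$$
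whenever the degrees permit. For $h$ of degree at most four, it *satisfies* $h\ge0$ if $\tilde{\mathbb E}[hp^2]\ge0$ for all $p$ of degree at most $4k-2$.

Evaluation at a unit vector is a pseudo-expectation, and $\tilde{\mathbb E}\sigma(\psi)$ is always a density matrix. Optimizing over pseudo-expectations is a semidefinite program of size $d^{O(k)}$ with a bounded feasible set. As usual, we count such programs as solvable in time polynomial in their size, and suppress factors polynomial in the number of digits.

For a vector $f$ of polynomials of degree at most four, put $\|f\|=(\tilde{\mathbb E}|f|^{2k})^{1/2k}$. This includes scalar $f$.

**Lemma 1.** *The map $f\mapsto\|f\|$ is a seminorm. It obeys $|\tilde{\mathbb E}f|\le\|f\|$, and $\|\langle\xi,f\rangle\|\le|\xi|\,\|f\|$ for constant vectors $\xi$. If $q$ has degree at most two, then $\|q\|^2\le\||q|^2\|$.*

*Proof.* The second derivative of $F(f)=\tilde{\mathbb E}|f|^{2k}$ in a direction $h$ is
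$$\tilde{\mathbb E}\big[2k|f|^{2k-2}|h|^2+4k(k-1)|f|^{2k-4}\langle f,h\rangle^2\big]\ge0 .$$
So $F$ is convex. It is also even, non-negative and homogeneous of degree $2k$, which makes $F^{1/2k}$ a seminorm. Comparing $F(f)$ with the tangent at the constant vector $\tilde{\mathbb E}f$ gives $|\tilde{\mathbb E}f|\le\|f\|$.

By Lagrange's identity, $|\xi|^2|f|^2-\langle\xi,f\rangle^2$ is a sum of squares. Hence so is the difference of the $k$-th powers, which proves the second inequality. The last one is $(\tilde{\mathbb E}|q|^{2k})^2\le\tilde{\mathbb E}|q|^{4k}$. ∎

For $x\in\mathbb R^m$, define
$$q_x(\psi)=A\sigma(\psi)-|\psi|^2x .$$
Under any pseudo-expectation, $q_x$ may be replaced by $A\sigma(\psi)-x$. Let $T_x(\xi)$ be the smallest number such that
$$\|\langle\xi,q_x\rangle\|\le T_x(\xi)\,\|q_x\|\quad\text{for all pseudo-expectations}.\tag{3}$$
It measures how well the relaxed low-rank states can align with the noise $\xi$, as seen from $x$. By Lemma 1, $T_x$ is a seminorm with $T_x(\xi)\le|\xi|$. For random $\xi$ we can do better.

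**Lemma 2.** *For every $m$, every $A$, every $x$, and a standard Gaussian vector $g$,*
$$\mathbb E\,T_x(g)\le t:=\frac{5rd}{\sqrt k}.$$

*Proof.* Write $q=q_x$ and $s=rd$. The entries of $q(\psi)^{\otimes k}$ are real-valued polynomials that are homogeneous of degree $k$ in $\psi$ and of degree $k$ in $\bar\psi$. Such polynomials form a real vector space of dimension $\binom{s+k-1}{k}^2$. The tensors $q(\psi)^{\otimes k}$ therefore span a space of symmetric tensors of at most this dimension, whatever $A$ is. Let $P$ be the orthogonal projector onto it.

Take an independent copy $g'$ of $g$ and put $z=(g+\mathrm ig')/\sqrt2$. By Wick's formula, $\mathbb E\,z^{\otimes k}(z^{\otimes k})^\dagger$ is $k!$ times the projector onto the symmetric tensors. Hence
$$\mathbb E|Pz^{\otimes k}|^2=k!\operatorname{rank}P\le\frac{(s+k)^{2k}}{k!}\le\Big(\frac{4\mathrm es^2}{k}\Big)^k .\tag{4}$$

Write $Pz^{\otimes k}=a+\mathrm ib$ with real tensors $a,b$. Since $Pq^{\otimes k}=q^{\otimes k}$ identically in $\psi$,
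$$\begin{aligned}\langle g,q\rangle^{2k}&\le\big(\langle g,q\rangle^2+\langle g',q\rangle^2\big)^k\\&=2^k\big(\langle a,q^{\otimes k}\rangle^2+\langle b,q^{\otimes k}\rangle^2\big)\le2^k|Pz^{\otimes k}|^2\,|q|^{2k}.\end{aligned}$$
In both inequalities, the difference of the two sides is a sum of squares, so they are preserved by every $\tilde{\mathbb E}$. Thus $T_x(g)^{2k}\le2^k|Pz^{\otimes k}|^2$. Equation (4) and Jensen's inequality give $\mathbb ET_x(g)\le\sqrt{8\mathrm e}\,s/\sqrt k\le t$. ∎

No condition number appears in this bound, because the only property of $P$ that enters is its rank.

### 2.2 Truncated ellipsoids of small radius

We can now state the first main result.

**Theorem 1.** *For every $A$ and $1\le k\le rd$, there is a region with coverage $\alpha$ such that, for all $\varrho\in\mathcal S^+$,*
$$\mathbb E_\varrho\operatorname{rad}_\varrho(\mathcal C)\le c_\alpha\Big(\frac{rd}{\sqrt k}+\min_{\sigma\in\mathcal S_r}|A(\varrho-\sigma)|\Big).$$
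*The region is a truncated ellipsoid whose center and radius are computed from $(A,y)$ in time $d^{O(k)}$.*

At pure states, this saves a factor of order $k$ in copies over the guarantee $d^2$. Any constant factor can be saved in polynomial time, and a factor $d^\delta$ in time $\exp(O(d^\delta\log d))$. At $k=rd$ the squared radius reaches the statistical limit $rd$. The second term shows that approximately low rank suffices.

The construction uses three independent batches $y_1,y_2,y_3$ of data and a failure probability $\beta$.

1. By bisection, find a pseudo-expectation that satisfies $\lambda-|y_1-A\sigma(\psi)|^2\ge0$, where $\lambda$ exceeds the infimum of the feasible values by at most one. Set $\hat\varrho=\tilde{\mathbb E}\sigma(\psi)$.
2. Project $y_2,y_3$ onto the range of $A$ and compute $S=\langle y_2-A\hat\varrho,\,y_3-A\hat\varrho\rangle$.
3. Report
$$\mathcal C=\{\theta\in\mathcal S^+:\ |A(\theta-\hat\varrho)|^2\le2S+12d/\beta\}.\tag{5}$$

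The estimate $\hat\varrho$ need not have low rank, which is how the hardness of low-rank fitting is avoided. The analysis is in Appendix A.

The Gaussian approximation is not essential for this result. Suppose that, for each setting $j$, a POVM $\{E_{ja}\}_a$ is measured on $4n_j$ copies. Let $M$ be the total number of outcomes, put $L=\log(6M/(1-\alpha))$, and define
$$\operatorname{dist}_\varrho(\theta)^2=\sum_{j,a}\frac{n_j\,[\operatorname{tr}E_{ja}(\theta-\varrho)]^2}{\operatorname{tr}E_{ja}\varrho+L/n_j}.$$
Up to a constant, this is the Fisher metric of the experiment, with a cap on the weight of outcomes expected fewer than $L$ times.

**Theorem 2.** *For arbitrary POVMs, numbers of shots, and $1\le k\le rd$, a truncated ellipsoid can be computed from the counts in time $d^{O(k)}\operatorname{poly}(M)$ that has coverage $\alpha$ under the exact multinomial law. For every $\varrho$, with probability at least $\alpha$,*
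$$\sup_{\theta\in\mathcal C}\operatorname{dist}_\varrho(\theta)\le c_\alpha\Big(\frac{rd}{\sqrt k}+\min_{\sigma\in\mathcal S_r}\operatorname{dist}_\varrho(\sigma)\Big).$$

The proof is in Appendix B.

### 2.3 Regions of optimal volume

We return to model (1). Theorem 1 does not control the expected volume, which in high dimension is sensitive to exponentially rare data.

The region attaining $V^*(\sigma)$ rejects a state $\theta$ if the residual $y-A\theta$ points too far towards $A\sigma$. We run a version of this test against all low-rank $\sigma$ at once. Lemma 2 shows that doing so costs little, even after relaxation. Set
$$u=\sqrt{2\log\frac2{1-\alpha}},\qquad\ell=d+u,\qquad\tau=6\ell(t+u),$$
and define
$$\mathcal W(y)=\big\{\tilde{\mathbb E}\sigma(\psi):\ \tilde{\mathbb E}|A\sigma(\psi)-y|^{2k}\le(5\ell)^{2k}\big\}.$$
The region is
$$\mathcal C=\Big\{\theta\in\mathcal S^+:\ |y-A\theta|\le\sqrt m+u,\ \ \langle y-A\theta,\,A(\eta-\theta)\rangle\le\tau\ \text{ for all }\eta\in\mathcal W(y)\Big\}.\tag{6}$$

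Each condition is a convex quadratic constraint on $\theta$, so $\mathcal C$ is convex. One semidefinite program of size $d^{O(k)}$ either confirms membership or finds a violated constraint. Error bars for observables can therefore be obtained by convex optimization. By the first condition, $\mathcal C$ always lies in the standard ellipsoid with its radius increased by $O(1)$.

**Theorem 3.** *For every $A$ and $1\le k\le rd$, the region (6) has coverage $\alpha$, and*
$$\mathbb E_\sigma\operatorname{Vol}(\mathcal C)\le\exp\Big(\frac{c_\alpha\,r\,d^2}{\sqrt k}\Big)\,V^*(\sigma)\qquad\text{for every }\sigma\in\mathcal S_r .$$

The proof is in Appendix C. For fixed $r,\varepsilon$ and large $d$, the choice $k=O(r^2/\varepsilon^2)$ gives a polynomial-time region whose linear size $(\mathbb E\operatorname{Vol})^{1/D}$ is within $1+\varepsilon$ of the optimum at every state of rank $r$. With $k=rd$, one region is optimal up to $1+o(1)$ in linear size on all of $\mathcal S_r$, whenever $r=o(d)$.

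The standard region does not have this property. Let the measurement be informationally complete, with $m=D$, and let the number of copies tend to infinity. Both its expected volume and $V^*(\sigma)$ are integrals of functions of $|A(\theta-\sigma)|$. After rescaling, their common domain increases to the tangent cone at $\sigma$, whose solid angle cancels in the ratio. The ratio therefore tends to
$$\frac{\operatorname{Vol}\{\Delta\in\mathbb R^D:|\Delta|\le\chi\}}{\int_{\mathbb R^D}\Phi(\Phi^{-1}(\alpha)-|\Delta|)\,\mathrm d\Delta}=\mathrm e^{D/2+O(d)} .$$

## 3 Computational Intractability

We now ask whether a smaller radius can be had in the same time. The hard measurements are random, except that they respond unusually weakly to one hidden state.

Let $\mathcal H_0$ be the space of traceless Hermitian matrices with the Hilbert–Schmidt inner product. Matrices $G_1,\dots,G_m\in\mathcal H_0$ define the map $G\theta=(\operatorname{tr}G_i\theta)_i$.

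**Problem 1.** Let $r\le d/2$ and $\kappa,\gamma\in(0,1]$. Given $(G_i,b_i)_{i\le m}$, distinguish the following two distributions with an advantage bounded away from zero as $d\to\infty$.

- *Null.* All $G_i\in\mathcal H_0$ and $b_i\in\mathbb R$ are independent standard Gaussians.
- *Planted.* Let $\sigma=\Pi/r$ for a Haar-random projector $\Pi$ of rank $r$. Write $\sigma-\mathbb 1/d=\nu v$, where $\nu^2=1/r-1/d$ and $v$ is a unit vector in $\mathcal H_0$. Put
$$G_i=\kappa x_iv+G_i^\perp,\qquad b_i=\gamma x_i+\sqrt{1-\gamma^2}\,g_i,$$
where $x_i,g_i\in\mathbb R$ and $G_i^\perp\in v^\perp$ are independent standard Gaussians.

For $\gamma=1$, the task is to tell whether a solution has been planted in the random quadratic system $\operatorname{tr}G_i\sigma(\psi)=\kappa\nu b_i$. At $r=1$ and small $\kappa$, this is a complex version of the problem in [25].

**Theorem 4.** *Let $m\to\infty$ with $m=o(d^2)$.*

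*(a) Suppose that a region estimator has coverage $\alpha$ for every $A$ with $m$ components, and has radius at most $\sqrt m$ with probability at least $2/3$ at every state of rank $r$. Then one membership query to it solves Problem 1 with $\gamma=1$ and $\kappa=d^{-2}$.*

*(b) Let $r=1$, let $\omega\to\infty$ with $d\omega^6\le m$, and set $\kappa=\omega\sqrt{d/m}$ and $\gamma=\omega^{-2}$. A planted instance defines a measurement $A$ and data from the pure state $\sigma$. Any algorithm that finds from them a state of fidelity $0.99$ with $\sigma$, with probability $2/3$, solves Problem 1. Yet with $m/(d\omega^6)$ times fewer copies, the region of Theorem 1 with $k=d$ contains only states of fidelity $1-o(1)$ with $\sigma$, with probability $1-o(1)$.*

Part (a) applies to regions of any shape. Part (b) shows that the effect is visible in fidelity, and hence in trace distance. In both parts, the data are typical for the true state. The proof is in Appendix D.

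The next theorem bounds the power of polynomial tests on Problem 1.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $k\le m$ and suppose that*
$$\epsilon:=\frac m{d^2}+\frac{mk}{r^2d^2}+\frac{m\kappa^2\gamma^2}{d}\le\frac1C .$$
*Then every polynomial $f$ of degree at most $2k$ in the input of Problem 1 obeys*
$$(\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f)^2\le C\epsilon\operatorname{Var}_{\rm null}f .$$

The proof is in Appendix E. The third term of $\epsilon$ tends to zero in both parts of Theorem 4. Degree $k$ therefore fails whenever $m=o(\min\{d^2,r^2d^2/k\})$. This is exactly the scale achieved by the better of the standard ellipsoid and Theorem 1.

Bounds of this kind are a common form of evidence for average-case hardness [26], but they do not prove it, and the heuristic has known exceptions [27]. We therefore state the remaining step as an assumption.

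**Assumption.** For every $\delta\in(0,1)$, if $d^\delta\le k\le m$ and $\epsilon\to0$, then Problem 1 cannot be solved in time $\exp(k^{1-\delta})$.

Under this assumption, for $d^\delta\le k=o(rd)$, no algorithm running in time $\exp(k^{1-\delta})$ attains squared radius $o(\min\{d^2,r^2d^2/k\})$ for all measurements. Time $\exp(O(k\log d))$ attains $O(\min\{d^2,r^2d^2/k\})$. Moreover, taking $m=d^{2-\delta}$ and $\omega=\log d$ in Theorem 4(b) shows that polynomial-time error bars on a pure state can require $d^{1-\delta-o(1)}$ times more copies than unrestricted ones.

## 4 Conclusion & Outlook

At states of bounded rank, the NP-hardness found in [1] does not obstruct approximation. For every measurement in the Gaussian model, an efficient convex region matches the best expected volume up to a factor $1+\varepsilon$ in linear size.

For the radius, the trade-off anticipated in [1] takes an explicit form. A computation of size $d^{O(k)}$ yields squared radius of order $\min\{d^2,r^2d^2/k\}$, and under the assumption of Section 3 this is essentially the best possible.

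The results have limits. The semidefinite programs are too large for present experiments. Theorem 3 is proved only for Gaussian data. The lower bound rests on an average-case assumption, and we have not derived it from a worst-case one. Finally, the hard state in Problem 1 is correlated with the measurement. It remains open whether, for every fixed measurement, polynomial time reaches the statistical limit at *most* pure states.

## Appendix A. Proof of Theorem 1

We analyze the construction under hypotheses that also cover counts.

**Lemma 3.** *Let $y_1,y_2,y_3$ be independent with mean $A\varrho$. Suppose that $y_2,y_3$ have covariance at most $3\cdot\mathbb 1$, and that $\mathbb ET_x(y_1-A\varrho)\le t'$ for all $x$. Then the region (5) contains $\varrho$ with probability at least $1-\beta$, and for every $\sigma\in\mathcal S_r$,*
$$\mathbb E\operatorname{rad}_\varrho(\mathcal C)\le6t'+9|A(\varrho-\sigma)|+3+5\sqrt{d/\beta}.$$

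*Proof.* We first bound the error of the center. Put $x=A\sigma$ and $q=q_x$. Evaluation at a purification of $\sigma$ is feasible for $\lambda=|y_1-x|^2$. Since $|y_1-A\sigma(\psi)|^2=|y_1-x|^2-2\langle y_1-x,q\rangle+|q|^2$ on the sphere, the computed pseudo-expectation satisfies
$$h:=1+2\langle y_1-x,q\rangle-|q|^2\ge0 .$$
In the binomial expansion of $(|q|^2+h)^{2k}-|q|^{4k}$, each term is a sum of squares, or $h$ times a sum of squares of polynomials of degree at most $4k-2$. Hence $\||q|^2\|\le\||q|^2+h\|$. Lemma 1 and (3) now give
$$\|q\|^2\le\|1+2\langle y_1-x,q\rangle\|\le1+2T_x(y_1-x)\,\|q\| .$$
It follows that $|A\hat\varrho-x|=|\tilde{\mathbb E}q|\le\|q\|\le2T_x(y_1-x)+1$. We also have $T_x(y_1-x)\le T_x(y_1-A\varrho)+|A(\varrho-\sigma)|$. The error $e=|A(\hat\varrho-\varrho)|$ therefore obeys
$$\mathbb E\,e\le2t'+3|A(\varrho-\sigma)|+1 .\tag{7}$$

Next, condition on $y_1$. The range of $A$ has dimension at most $d^2$, so $S$ has mean $e^2$ and variance at most $6e^2+9d^2$. By Chebyshev's inequality, with probability at least $1-\beta$,
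$$|S-e^2|\le\sqrt{\frac{6e^2+9d^2}\beta}\le\frac{e^2}2+\frac{6d}\beta .$$
On this event $e^2\le2S+12d/\beta$, that is, $\varrho\in\mathcal C$.

The same moments give $\mathbb E[|S|\mid y_1]\le2e^2+3+3d$. Since $\operatorname{rad}_\varrho(\mathcal C)\le e+(2|S|+12d/\beta)^{1/2}$, its conditional mean is at most $3e+5\sqrt{d/\beta}$. Now apply (7). ∎

To prove Theorem 1, draw independent standard Gaussian vectors $g_1,g_2,g_3$ with average $\bar g$, and set $y_i=y+\sqrt3(g_i-\bar g)$. These vectors are jointly Gaussian and uncorrelated, each with law $\mathcal N(A\varrho,3\cdot\mathbb 1)$. By Lemma 2, Lemma 3 applies with $t'=\sqrt3\,t$ and $\beta=1-\alpha$. The terms $3+5\sqrt{d/\beta}$ are absorbed because $rd/\sqrt k\ge\sqrt d$. ∎

## Appendix B. Proof of Theorem 2

Let $\beta=(1-\alpha)/3$ and $p_{ja}=\operatorname{tr}E_{ja}\varrho$. Split the shots of each setting into four equal batches.

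A binomial variable $N$ with parameters $n,p$ has $\mathbb E\mathrm e^{N}\le\mathrm e^{2np}$ and $\mathbb E\mathrm e^{-N}\le\mathrm e^{-np/2}$. Hence
$$\mathbb P(N>2np+z)\le\mathrm e^{-z},\qquad\mathbb P(N<np/2-z)\le\mathrm e^{-z}.\tag{8}$$
From the counts $N^0_{ja}$ of one batch, form the weights $w_{ja}=2(N^0_{ja}+L)/n_j$. Except with probability $2M\mathrm e^{-L}=\beta$,
$$\max\{p_{ja},\,2L/n_j\}\le w_{ja}\le4(p_{ja}+L/n_j)\quad\text{for all }j,a.\tag{9}$$

Condition on weights that satisfy (9). For the remaining batches $i=1,2,3$, define
$$(A\theta)_{ja}=\sqrt{\frac{n_j}{w_{ja}}}\operatorname{tr}E_{ja}\theta,\qquad(y_i)_{ja}=\frac{N^i_{ja}}{\sqrt{n_jw_{ja}}}.$$
Then $|A(\theta-\varrho)|$ and $\operatorname{dist}_\varrho(\theta)$ agree within a factor of two. Each $y_i$ has mean $A\varrho$ and covariance at most $\operatorname{diag}(p_{ja}/w_{ja})\le\mathbb 1$.

It remains to find $t'$. Write $y_1=\sum_l\zeta_l$ as a sum of independent contributions of single shots, each a multiple of a coordinate vector. Symmetrize, and then replace the random signs by standard Gaussians $g_l$ using Jensen's inequality. As $T_x$ is a seminorm, this gives
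$$\mathbb ET_x(y_1-A\varrho)\le\sqrt{2\pi}\;\mathbb ET_x\Big(\sum_lg_l\zeta_l\Big).$$
Given the outcomes, the sum on the right is Gaussian with covariance at most $B\cdot\mathbb 1$, where $B=\max_{j,a}N^1_{ja}/(n_jw_{ja})$. Adding independent centered noise can only increase the mean of a seminorm. By Lemma 2, the conditional mean of $T_x$ is therefore at most $\sqrt B\,t$.

By (8), $\mathbb E\max_{j,a}(N^1_{ja}-2n_jp_{ja}-L)_+\le M\mathrm e^{-L}\le1$. Together with (9) and $L\ge1$, this yields $\mathbb EB\le2+\frac12+\frac12=3$. So Lemma 3 applies with $t'=\sqrt{6\pi}\,t$.

The coverage is at least $1-2\beta\ge\alpha$. Markov's inequality gives the bound on the size with probability at least $1-2\beta$. ∎

## Appendix C. Proof of Theorem 3

*Coverage.* Let $\varrho$ be any state, $x=A\varrho$ and $g=y-x$. Both $|g|$ and $T_x(g)$ are 1-Lipschitz functions of $g$. By Gaussian concentration and Lemma 2, with probability at least $1-2\mathrm e^{-u^2/2}=\alpha$,
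$$|g|\le\sqrt m+u\le\ell\quad\text{and}\quad T_x(g)\le t+u .$$
On this event, let $\eta=\tilde{\mathbb E}\sigma(\psi)\in\mathcal W(y)$. The triangle inequality gives $\|q_x\|\le5\ell+|g|\le6\ell$. Therefore
$$\langle g,A(\eta-\varrho)\rangle=\tilde{\mathbb E}\langle g,q_x\rangle\le T_x(g)\|q_x\|\le\tau,$$
and $\varrho\in\mathcal C$.

*Probability of including a false state.* Now let $y=A\sigma+g$ with $\sigma\in\mathcal S_r$. Fix $\theta$ and put $\Delta=A(\theta-\sigma)$. Since $\mathbb E\mathrm e^{\langle g,\Delta\rangle}=\mathrm e^{|\Delta|^2/2}$, for every $z$ we have
$$\mathbb P\big(\langle\Delta-g,\Delta\rangle\le z\big)\le\mathrm e^{z-|\Delta|^2/2}.\tag{10}$$
If $\theta\in\mathcal C$, then $|g-\Delta|\le\ell$. There are two cases.

- If $|\Delta|\le4\ell$, then $|g|\le5\ell$, so $\sigma\in\mathcal W(y)$. The constraint for $\eta=\sigma$ reads $\langle\Delta-g,\Delta\rangle\le\tau$.
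- If $|\Delta|>4\ell$, then $\langle\Delta-g,\Delta\rangle\le\ell|\Delta|\le|\Delta|^2/4$. By (10), this has probability at most $\mathrm e^{-|\Delta|^2/4}\le\mathrm e^{-2\ell^2-|\Delta|^2/8}$.

In either case,
$$\mathbb P_\sigma(\theta\in\mathcal C)\le\mathrm e^{\tau-|\Delta|^2/2}+\mathrm e^{-2\ell^2-|\Delta|^2/8}.\tag{11}$$

*Integration.* Define
$$Z(\lambda)=\int_{\mathcal S^+}\mathrm e^{-\lambda^2|A(\theta-\sigma)|^2/2}\,\mathrm d\theta=\lambda^{-D}\int_{\lambda(\mathcal S^+-\sigma)}\mathrm e^{-|AX|^2/2}\,\mathrm dX .$$
The set $\mathcal S^+-\sigma$ is convex and contains the origin, so $\lambda^DZ(\lambda)$ is non-decreasing. In particular $Z(1/2)\le2^DZ(1)\le\mathrm e^{2\ell^2}Z(1)$. Integrating (11) gives
$$\mathbb E_\sigma\operatorname{Vol}(\mathcal C)\le(\mathrm e^\tau+1)Z(1).$$

*The benchmark.* For $z\ge0$ and a standard normal variable $\zeta$, Jensen's inequality gives
$$\Phi(-z)=\tfrac12\mathrm e^{-z^2/2}\,\mathbb E\mathrm e^{-z|\zeta|}\ge\tfrac12\mathrm e^{-z^2/2-z}.$$
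Insert this in (2), using $\alpha\ge1/2$ and $z\le z^2/(2d)+d/2$. We find
$$V^*(\sigma)\ge\tfrac12\mathrm e^{-d/2}Z\big(\sqrt{1+1/d}\big)\ge\tfrac12\mathrm e^{-d/2}(1+1/d)^{-D/2}Z(1)\ge\tfrac12\mathrm e^{-d}Z(1).$$
The ratio of the two volumes is at most $4\mathrm e^{\tau+d}$. Since $t\ge5$, this is at most $\exp(c_\alpha rd^2/\sqrt k)$. ∎

## Appendix D. Proof of Theorem 4

We use three standard facts about Gaussian matrices [28]. Each holds with probability $1-o(1)$.

1. If $m=o(d^2)$, all $m$ singular values of a standard Gaussian map $G:\mathcal H_0\to\mathbb R^m$ exceed $d/2$.
2. A standard Gaussian element of a subspace of $\mathcal H_0$ has operator norm at most $3\sqrt d$.
3. If $m/d\to\infty$, then $|GX|=(1+o(1))\sqrt m\,\|X\|_2$, uniformly over the traceless parts $X$ of Hermitian matrices of rank at most two. This follows from the matrix deviation inequality, because such $X$ of unit norm have Gaussian width $O(\sqrt d)$.

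*Part (a).* Given $(G,b)$, draw a fresh standard Gaussian vector $g$. With $G^+$ the pseudo-inverse, set
$$A=\frac G{\kappa\nu},\qquad y=b+g,\qquad\theta=\frac{\mathbb 1}d+\kappa\nu\,G^+g .$$
Then $A\theta=g$. Answer "null" if and only if $\theta\in\mathcal C(y)$.

In the null case, $|g|\le d$ with probability $1-o(1)$. Fact 1 then gives $\|\theta-\mathbb 1/d\|_2\le2/d^2$, so $\theta$ is a state. Given $(G,g)$, the vector $y=A\theta+b$ follows model (1) with true state $\theta$. Thus $\theta\in\mathcal C$ with probability at least $\alpha-o(1)\ge1/2-o(1)$.

In the planted case, $A\sigma=b$. Given the instance, $y$ follows model (1) with true state $\sigma$. Moreover, $|A(\theta-\sigma)|=|g-b|>\sqrt m$ with probability $1-o(1)$. Thus $\theta\in\mathcal C$ with probability at most $1/3+o(1)$.

*Part (b).* Set
$$A=\frac{\gamma\,G}{\kappa\nu\sqrt{1-\gamma^2}},\qquad y=\frac b{\sqrt{1-\gamma^2}} .$$
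In the planted case, $y=A\sigma+g$.

Run the assumed algorithm, and let $\phi$ be the projector onto a leading eigenvector of its output. In the null case, Fact 3 gives $|G\phi|\ge(1-o(1))\sqrt m$.

In the planted case, an output of fidelity $0.99$ has largest eigenvalue at least $0.99$. Hence $\operatorname{tr}\phi\sigma\ge0.98$ and $\|\phi-\sigma\|_2\le0.2$. The component of $\phi-\mathbb 1/d$ orthogonal to $v$ thus has norm at most $0.2$, and it is the traceless part of a matrix of rank at most two. By Fact 3 and $\kappa\le\omega^{-2}$,
$$|G\phi|\le\kappa|x|+(0.2+o(1))\sqrt m=(0.2+o(1))\sqrt m .$$
Comparing $|G\phi|$ with $\sqrt m/2$ therefore solves Problem 1.

For the last claim, write $\sum_ix_iG_i=\kappa|x|^2v+|x|W$, where $W$ is standard Gaussian in $v^\perp$. Then $\operatorname{tr}W\sigma=0$. For any state $\theta$ with fidelity $F=\operatorname{tr}\sigma\theta$, Fact 2 gives
$$|x|\,|G(\sigma-\theta)|\ge\langle x,G(\sigma-\theta)\rangle\ge\kappa|x|^2\,\frac{1-F}\nu-3\sqrt d\,|x| .$$
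With probability $1-o(1)$ we have $|x|\ge\sqrt m/2$. Then, for all $\theta$ simultaneously,
$$1-F\le\frac{2\omega^2}{\sqrt m}\,|A(\sigma-\theta)|+\frac6\omega .\tag{12}$$

Let $N=m/(d\omega^6)$, and apply Theorem 1 with $k=d$ to the measurement $A/\sqrt N$. By Markov's inequality, its radius is at most $\sqrt{d\omega}$ with probability $1-o(1)$. Every $\theta$ in the region then has $|A(\sigma-\theta)|\le\sqrt m\,\omega^{-5/2}$, and (12) gives $1-F\le2\omega^{-1/2}+6/\omega$. ∎

## Appendix E. Proof of Theorem 5

Expand $f$ in the orthonormal Hermite polynomials $H_J$ of the null distribution, indexed by multi-indices $J$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\Sigma:=\sum_{1\le|J|\le2k}(\mathbb E_{\rm planted}H_J)^2\le C\epsilon .$$

*A generating function.* Given $v$, the pairs $(G_i,b_i)$ are independent centered Gaussians on $\mathcal H_0\oplus\mathbb R$ with covariance $\mathbb 1+S_v$. Here $S_v$ is supported on the span of $v$ and the last coordinate, where it equals
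$$K=\begin{pmatrix}\kappa^2-1&\kappa\gamma\\\kappa\gamma&0\end{pmatrix}.$$
Hermite coefficients of odd degree vanish. For $m$ independent samples from centered Gaussians with covariances $\mathbb 1+S$ and $\mathbb 1+S'$,
$$\sum_{|J|=2j}\mathbb E_SH_J\;\mathbb E_{S'}H_J=[z^j]\det(\mathbb 1-zSS')^{-m/2},\tag{13}$$
where $[z^j]$ extracts a Taylor coefficient.

To see this, note that $\mathbb E_SH_J$ is a homogeneous polynomial of degree $|J|/2$ in $S$. For small $S,S'$, the sum over all $J$ is the inner product of the two likelihood ratios. That Gaussian integral equals $\det(\mathbb 1-SS')^{-m/2}$. Comparing homogeneous parts proves (13) for small $S,S'$. Both sides are polynomials, so the identity holds in general, including for singular covariances.

Let $v'$ be an independent copy of $v$, and put $a=\langle v,v'\rangle$. The non-zero eigenvalues of $S_vS_{v'}$ are squares of eigenvalues of $K\operatorname{diag}(a,1)$. This matrix has trace $(\kappa^2-1)a$ and determinant $-\kappa^2\gamma^2a$. Its eigenvalues therefore have modulus at most $|a|+\kappa\gamma\sqrt{|a|}$, and their squares have modulus at most
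$$\mu=2a^2+2\kappa^2\gamma^2|a| .$$
The coefficient in (13) is then at most $[z^j](1-z\mu)^{-m}=\binom{m+j-1}j\mu^j$. As $k\le m$,
$$\Sigma\le\sum_{j=1}^k\Big(\frac{2\mathrm em}j\Big)^j\,\mathbb E\mu^j .\tag{14}$$

*Moments of the overlap.* Since $r\le d/2$, we have $\nu^2\ge1/(2r)$. Hence $|a|\le\sqrt{2/r}\,|\operatorname{tr}\Pi v'|$, and $v'$ has operator norm at most $\sqrt{2/r}$.

Realize $\Pi$ as the projector onto the range of a standard complex Gaussian $d\times r$ matrix $X$. Unitary invariance gives $\mathbb E[XX^\dagger\mid\Pi]=d\,\Pi$. By Jensen's inequality, the absolute moments of $\operatorname{tr}\Pi v'$ are at most those of $d^{-1}\operatorname{tr}XX^\dagger v'$.

Fix $v'$ and work in its eigenbasis, with eigenvalues $\lambda_i$. As $v'$ is traceless,
$$\operatorname{tr}XX^\dagger v'=\sum_{i\le d}\sum_{l\le r}\lambda_i\big(|X_{il}|^2-1\big).$$
This is a weighted sum of independent centered exponential variables. The squares of the weights add up to $r$, and each weight is at most $\sqrt{2/r}$ in modulus. Bernstein's inequality [28] gives, for $p\ge1$ and an absolute constant $C_1$,
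$$(\mathbb E|a|^p)^{1/p}\le C_1\Big(\frac{\sqrt p}d+\frac p{rd}\Big).$$

*Summation.* It follows that
$$(\mathbb E\mu^j)^{1/j}\le C_2\Big(\frac j{d^2}+\frac{j^2}{r^2d^2}+\frac{\kappa^2\gamma^2j}d\Big).$$
For $j\le k$, the $j$-th term of (14) is therefore at most $(C_3\epsilon)^j$, with absolute constants $C_2,C_3$. If $C_3\epsilon\le1/2$, then $\Sigma\le2C_3\epsilon$. This proves the theorem with $C=2C_3$. ∎
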